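# Cartwright's Invariance Theorem: A Short Proof from the Consistency of Test Systems

Claude

*Autonomous unpublished manuscript*

Cartwright's first theorem on invariance and causality identifies the causal laws of a finite, acyclic, linear deterministic system with the true equations that survive interventions on their independent variables. I prove it by one substitution procedure and one comparison of coefficients. The proof assumes that the test systems produced by intervention obey her consistency axiom, as they must if they are causal systems in her sense. No generality is lost, for I show that the equivalence fails whenever a test system violates that axiom. I also show that, given consistency, interventions on one variable at a time suffice, and I obtain her theorems on first differences in epistemically convenient systems from the same substitution procedure.

## 1. Introduction.

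**1.1. The Aim.** A true equation need not be a causal law. Woodward (1997) and Hausman and Woodward (1999) look to invariance under intervention to tell the two apart, and Cartwright (2003, Theorem 1) makes the proposal into a theorem about linear systems. The difficult half says that an invariant equation is a law. Her argument examines all the linear combinations of laws from which an incorrect equation might be derived. It runs by induction on the number of auxiliary variables, with a case analysis to find a variable that can be eliminated and a construction to eliminate it. I know of no later simplification.

I shall look at solutions instead of derivations. Start from the effect and substitute causes for effects, stopping at the variables intervened on. What results is a law. The quantities that appear in it, or on the right of the equation under test, can all be varied independently. So if the equation is invariant, it has the same coefficients as the law.

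The ingredients are familiar. In structural equation models, substitution computes the effects of a joint intervention, as does Wright's (1934) method of paths. The closest treatment I know is that of Nandy, Maathuis, and Richardson (2017), who also recover joint effects from single ones. Such models come with one equation for each effect, whereas Cartwright allows many. The lemma that bridges this gap is an elementary case of the idea behind the diamond lemma for rewriting rules (Newman 1942; Bergman 1978). The easy half of the theorem, and the device of looking at the latest variable in Theorems 1b and 2a, are Cartwright's own. Everything I use is proved below.

One point of interpretation matters. Cartwright introduces a test system as a new causal system, and her axioms are laid down for causal systems generally, so I apply her consistency axiom to test systems too. If the axioms are imposed on the original system alone, the theorem is false. Kawalec (2013) has argued that its easy half fails for a more constrained notion of intervention, and that the converse leans heavily on modeling assumptions. Section 2.4 determines exactly when it holds for her own notion.

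The proof of the main theorem is complete at the end of Section 2.2. The rest is supplementary.

**1.2. Linear Causal Systems.** Fix an ordered list of real quantities $q_1,\dots,q_m$. A *law for* $q$ has the shape $q\Leftarrow f$, where $f$ is a linear form in quantities earlier than $q$. (Cartwright writes "c=" for $\Leftarrow$.) Like terms are collected, and a quantity *occurs* in a form when its coefficient is not zero. One quantity *causes* another when it occurs on the right of a law for the other. To *substitute* for a quantity is to replace it by the right side of one of its laws.[1]

A *linear deterministic system* (LDS) is such a list with a set of laws subject to these axioms:

> A₁: *Functional dependence.* Each law is true as an equation.
>
> A₂: *Antisymmetry and irreflexivity.* Nothing causes itself or one of its own causes.
>
> A₃: *Uniqueness of coefficients.* A law is determined by its effect and the set of quantities occurring on its right.
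>
> A₄: *Numerical transitivity.* Substitution on the right of a law yields a law.
>
> A₅: *Consistency.* Two laws for one quantity can always be made identical by substitutions on their right sides.
>
> A₆: *Generalized Reichenbach principle.* Every true functional relation is a consequence of the laws.

A *solution* is an assignment of real values that satisfies all the laws. By A₁ and A₆, an equation is *functionally true* exactly when it holds in every solution.

I need one operation. Given a set $K$ of laws and a linear form, repeatedly take the latest quantity occurring in the form that has a law in $K$, and substitute for it using such a law. Only earlier quantities are brought in, so the process stops. Call the result an *expansion by $K$*. It contains only quantities with no law in $K$, and it has the same value as the original form wherever $K$ is satisfied. If $g$ is an expansion of a single quantity $e$ by laws of an LDS, then A₄ gives

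$$\text{either } g \text{ is } e \text{ itself, or } e\Leftarrow g \text{ is a law.}\tag{1}$$

[1] I follow the formulations in Cartwright's main text, as her proof does, and not the finer bookkeeping of her footnote 2.

## 2. Test Systems, Invariance, and Correctness.

**2.1. Definitions for the First Theorem.** Let $S$ be a set of *target* quantities. For each $s\in S$ choose a value $Q_s$ in its allowed range, which I take to have at least two members. A *test system for $S$* arises by adding the laws $s\Leftarrow Q_s$ and deleting

(i) the original laws for members of $S$, and

(ii) the laws obtainable from another original law by substituting for a member of $S$.

Write $K_S$ for the set of original laws that are kept. It does not depend on the values $Q_s$. The test system for the empty set is the original system. Truth in a test system again means holding in all its solutions, and a test system is *consistent* when it satisfies A₅.

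Consider an equation $e=f$, where $f$ is a linear form in which the quantity $e$ does not occur. The quantities occurring in $f$ are its *independent variables*, and I write $X$ for the set of them. The equation is *invariant in $S$* if it is true in every test system for $S$. It is *causally correct* if $e\Leftarrow f$ is a law of the original system.

**2.2. The Theorem and Its Proof.**

> *Theorem 1a.* In an LDS whose test systems are consistent, a functionally true equation $e=f$ is causally correct iff it is invariant in every subset of $X$. Invariance in $X$ itself is already sufficient.

*Correctness → Invariance*

Let $e\Leftarrow f$ be a law and let $S\subseteq X$. Clause (i) does not delete this law, since $e\notin S$. Nor does clause (ii), since substituting for a quantity removes it, while every member of $S$ occurs in $f$. So the law belongs to every test system for $S$.

*Invariance → Correctness*

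> *Lemma.* In a consistent system, whether original or test, give arbitrary values to the quantities that have no law. Evaluate the others in order, each by any one of its laws. The result is a solution.

*Proof.* Suppose the laws for all quantities before $q$ are satisfied. Then substitution does not alter the value of the right side of a law for $q$. By A₅, all the laws for $q$ therefore give the same value, and to satisfy one is to satisfy them all. Q.E.D.

Now suppose $e=f$ is invariant in $X$, and let $g$ be an expansion of $e$ by $K_X$. Both $f$ and $g$ are forms in the quantities with no law in $K_X$. We can prescribe the values of these quantities independently: those in $X$ by choosing the test system, and the rest by the Lemma. In every resulting solution, $f=e$ by invariance and $e=g$ by construction. Changing one prescribed value at a time shows that $f$ and $g$ have the same coefficients. Since $e$ does not occur in $f$, (1) says that $e\Leftarrow f$ is a law. Q.E.D.

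**2.3. One Target at a Time.** Cartwright's statement may also be read as claiming that interventions on single variables are enough. This too is true.

Give each law the weight $\sum 2^j$, summed over the $q_j$ occurring on its right. Substituting for $q_j$ removes $2^j$ and adds less than $2^j$, so it lowers the weight. For each quantity that has a law, choose one of greatest weight and call it *basic*. A basic law cannot arise by substitution, so

$$\text{a basic law is kept unless its effect is a target.}\tag{2}$$

> *Theorem 1b.* In an LDS whose test systems are consistent, a functionally true equation $e=f$ that is invariant in $\{x\}$ for each $x\in X$ is causally correct.

*Proof.* Let $g$ be the expansion of $e$ by the basic laws for quantities outside $X$. By (2) and the hypothesis, $f-g$ vanishes in all solutions of the original system and of the test systems for each $\{x\}$, $x\in X$.

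Suppose $f-g$ is not the zero form, and let $s$ be the latest quantity occurring in it. Either $s\in X$ or $s$ has no law. In the first case, apply the Lemma to two test systems for $\{s\}$ with different values of $Q_s$. In the second, apply it to the original system with two different values of $s$. Keeping all other choices fixed, we get two solutions that agree before $s$ and differ at $s$. The form $f-g$ cannot vanish at both. So $f$ is $g$, and (1) applies as before. Q.E.D.

**2.4. Why Consistency Costs No Generality.** The proof of Theorem 1a covers every LDS in which its conclusion holds.

> *Theorem 1c.* If some test system of an LDS is not consistent, then some functionally true equation is invariant in every set of its independent variables without being causally correct.

*Proof.* Let $S$ be the set of targets of that test system. Each target has just one law there, so the failure of A₅ concerns two laws in $K_S$ for some other quantity $e$. Expanding their right sides by $K_S$ must give different forms $g$ and $h$. For every real $t$, the equation

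$$e=tg+(1-t)h$$

follows from $K_S$ and so is functionally true. By (2), each of its independent variables either belongs to $S$ or has no original law. Targeting a quantity with no law deletes nothing. Hence a test system for any set of these variables keeps all of $K_S$, and the equation is invariant in that set. There are infinitely many such equations, while A₃ allows only finitely many laws. Q.E.D.

This failure can happen. Take quantities $u,x,y,e$, in that order, with the laws

$$x\Leftarrow u,\qquad y\Leftarrow x,\qquad e\Leftarrow x+y,$$

together with the five that substitution produces:

$$y\Leftarrow u,\qquad e\Leftarrow u+y,\qquad e\Leftarrow 2x,\qquad e\Leftarrow u+x,\qquad e\Leftarrow 2u.$$

No two laws for one effect have the same set of causes, and all the laws for an effect reduce to the same multiple of $u$. So this is an LDS. If the equivalence held in it, both $e=2x$ and $e=u+x$ would be invariant in $\{x\}$. Then $u=x$ would be invariant in $\{x\}$ too, and the equivalence would make $x$ a cause of its own cause $u$. This argument does not depend on which laws a test system deletes.

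There is another way to secure consistency. Suppose the laws are generated by substitution from structural equations, one for each effect, and let a test system keep only the structural equations for non-targets, as in Pearl (2000). No quantity then has two laws in a test system, so A₅ is automatic, and the proof that invariance implies correctness in Section 2.2 applies unchanged. It shows that if $e=f$ is invariant in $X$, then $f$ is the expansion of $e$ by the structural equations for quantities outside $X$. Conversely, such an equation is invariant in every subset of $X$, since those structural equations are kept. For these tests, then, invariance picks out exactly the laws that can be generated without substituting for any of their own independent variables.

## 3. Variation of Values and First Differences.

**3.1. Definitions for the Second Theorems.** Cartwright's remaining results concern *epistemically convenient* systems. Here the quantities are $q_1,\dots,q_n$ and $u_1,\dots,u_n$. The $u_k$ have no laws and vary freely, and the laws include

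$$q_k\Leftarrow\sum_{j<k}c_{kj}q_j+u_k\qquad(1\le k\le n).\tag{3}$$

Let $\Delta_J$ denote the change produced by adding $\alpha\ne0$ to $u_J$ while the other $u$'s stay fixed. All changes are proportional to $\alpha$, so its choice is immaterial. By (3), $\Delta_Jq_j=0$ for $j<J$, and $\Delta_Jq_J=\alpha$.

A *regression equation* for $q_k$ has the form

$$q_k=\sum_{j\in I}a_jq_j+\Psi,\qquad k\notin I,$$

with $\Psi$ uncorrelated with the included $q_j$ under a given probability measure. The measure plays no part in the proofs. The equation is *correct* if there is a law $q_k\Leftarrow\sum_{j\in I}a_jq_j+r+u_k$ such that, for each $j\in I$, the form $r$ contains neither $q_j$, nor $u_j$, nor anything caused by $q_j$.[2]

[2] This makes explicit two conventions of Cartwright's Section 3.2. Exogenous quantities may occur in $r$, as her example requires. Those belonging to included variables may not, as her calculation of first differences requires.

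**3.2. The Theorems and Their Proofs.**

> *Theorem 2a.* In an epistemically convenient system, a regression equation is correct iff $\Delta_Jq_k=\sum_{j\in I}a_j\Delta_Jq_j$ for all $J\in I$.

*Proof.* For $l\notin I$, expanding $q_l$ by the laws (3) with indices outside $I$ gives a law

$$q_l\Leftarrow\sum_{j\in I}b_jq_j+\sum_{i\notin I,\ i<l}d_iu_i+u_l.\tag{4}$$

Using $\{J\}$ in place of $I$, we see that $\Delta_Jq_l=0$ whenever $l\neq J$ and $q_J$ does not cause $q_l$. So for a correct equation $\Delta_Jr=\Delta_Ju_k=0$ for all $J\in I$, which gives the stated condition.

Conversely, assume the condition and take $l=k$ in (4). Then $\sum_{j\in I}(a_j-b_j)\Delta_Jq_j=0$ for all $J\in I$. If some coefficients differed, the largest $J$ with $a_J\ne b_J$ would give $(a_J-b_J)\alpha=0$. So they all agree, and (4) is the required law. Q.E.D.

> *Theorem 2b.* In such a system, if no included variable causes another, a regression equation is correct iff $\Delta_Jq_k=a_J\alpha$ for all $J\in I$.

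*Proof.* By the observation after (4), only the term $j=J$ survives in the sum of Theorem 2a. Q.E.D.

A *complete causal structure* lists some of the $q$'s in a conjectured order and regresses each $q_k$ on its predecessors in that list, with index set $I_k$ and coefficients $a_{kj}$. Its *predicted* differences are defined recursively by $\Delta'_Jq_k=\sum_{j\in I_k}a_{kj}\Delta'_Jq_j$, with $\alpha$ added when $J=k$.

> *Theorem 2c.* If a complete causal structure for an epistemically convenient system has $\Delta'_Jq_k=\Delta_Jq_k$ for all listed $J$ and $k$, then each of its equations is correct.

*Proof.* For $J\in I_k$, replacing $\Delta'$ by $\Delta$ in the recursion gives the condition of Theorem 2a. Q.E.D.

## 4. Final Remark.

Both groups of theorems rest on the same two facts. Transitivity supplies a law that stops at the proposed causes, and there is enough variation to tell that law from any rival. In an epistemically convenient system the variation is assumed outright. For the first theorem it comes from the consistency of the test systems, which the consistency of the original system does not guarantee. To use invariance as a test of causal correctness, we therefore need grounds for an assumption about the system the intervention creates, as well as about the one we began with.
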